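# Smoothing Versus Dropping Categorical Regressors in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of Racine and Li (2004) smooths each categorical regressor by an amount that ranges from splitting the sample on it to ignoring it. We ask how much the intermediate amounts are worth. We compare the risk at the best non-random smoothing parameters with that of the frequency estimator on the best subset of categorical regressors, for bounded regression functions and error variances bounded above and below. Suppose that the $k$ categorical regressors are independent, have equally likely levels and are smoothed with the unordered kernel. Suppose also that any continuous regressors are independent of them, with a density bounded above and below on a cube. Then smoothing improves on dropping by a factor of at most $C\min(k,\log n)$, for every sample size $n$ and any numbers of levels, and this order is attained. If i.i.d. categorical regressors have unequal level probabilities, or have at least three levels and are smoothed with the ordered kernel, the factor is at least a power of $n$ for some regression functions. Under dependence it can be of order $n$, the largest possible. Given enough weak proxies for a binary latent class, smoothing is asymptotically as accurate as observing the class, while every frequency estimator is inconsistent.

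**Keywords:** Discrete regressors, product kernel, frequency estimator, variable selection, sparse cells, latent classes.

## 1 Introduction and Background

Economic data often contain so many categorical variables that the cells they define outnumber the observations. The conventional frequency estimator, which fits a separate regression in each cell, is then of little use. Building on Aitchison and Aitken (1976), Racine and Li (2004) proposed to smooth across cells, discounting an observation by a factor $\lambda_t$ when it disagrees with the evaluation point in the $t$th categorical regressor. In their simulations this clearly outperforms the frequency estimator that splits on all of the regressors.

A researcher with too many cells has an older remedy, which is to leave some regressors out. The kernel contains this remedy as a special case, since $\lambda_t=0$ splits the sample on regressor $t$ and $\lambda_t=1$ drops it. The vertices of the cube $[0,1]^k$ are thus the $2^k$ frequency estimators based on subsets of the regressors. *How much better can the best point of the cube be than its best vertex?*

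Existing theory does not answer this question. Hall, Li and Racine (2007) and Ouyang, Li and Racine (2009) show that cross-validation can smooth out irrelevant regressors, but they hold the cells and the regression function fixed as the sample grows.¹ In orthogonal linear models, keeping or killing each coefficient comes within a factor of two of ideal shrinkage (see Donoho and Johnstone (1994)). Principal components regression similarly comes within a factor of four of ridge regression (Dhillon, Foster, Kakade and Ungar (2013)). Those comparisons proceed one coefficient at a time. That is impossible here, because dropping a regressor removes every interaction that contains it, and because the variance is multiplicative across regressors.

There is also reason to expect large gains. The kernel weight is the probability that two points agree on a random subset of regressors, so the estimator is a kernel random forest in the sense of Scornet (2016). With continuous regressors, forests can beat their individual trees by a power of $n$ (Arlot and Genuer (2014), Mourtada, Gaïffas and Scornet (2020)).

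We show that the answer depends on the design. For independent unordered regressors with equally likely levels, the largest possible gain is of exact order $\min(k,\log n)$. The upper bound holds for each bounded regression function and each sample size, and it needs neither smoothness nor a limit on the number of cells. In particular, it covers the regime in which a few observations dominate the kernel sum and the usual linearization fails (see Zavatone-Veth and Pehlevan (2024)). Unequal level probabilities or an ordered kernel permit polynomial gains. Dependence permits a gain of order $n$, even when all pairwise correlations tend to zero. To our knowledge, these are the first sharp bounds for this comparison.

Section 2 treats balanced designs. Section 3 turns to unequal and ordered categories, and Section 4 applies the estimator to a latent class model. Section 5 concludes. Appendix A proves the theorems, using lemmas collected in Appendix B.

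¹ Heiler and Mareckova (2021) compare categorical shrinkage with least squares for a fixed number of groups. Li, Simar and Zelenyuk (2016) show numerically that separate estimation can beat smoothing when cells call for different bandwidths. Neither paper bounds the gain over the best subset.

## 2 Smoothing and Dropping in Balanced Designs

Let $X_i=(X_i^c,X_i^d)$, where $X_i^c\in[0,1]^p$ and $X_i^d$ has $k\ge1$ components, the $t$th of which takes $c_t\ge2$ values. We allow $p=0$ and write $[k]=\{1,\dots,k\}$. The model is

$$Y_i=g(X_i)+u_i,\qquad E[u_i\mid X_i]=0,\qquad i=1,\dots,n,\quad n\ge2. \tag{2.1}$$

For an evaluation point $x$, let $T_i=\{t:X^d_{t,i}\ne x^d_t\}$ be the set of disagreements. For $h\in(0,\infty)^p$ and $\lambda\in[0,1]^k$, the estimator is

$$\hat g(x)=\frac{\sum_i W_{x,i}L(T_i)Y_i}{\sum_i W_{x,i}L(T_i)},\qquad W_{x,i}=\prod_{s=1}^p w\Big(\frac{X^c_{s,i}-x^c_s}{h_s}\Big),\qquad L(T)=\prod_{t\in T}\lambda_t . \tag{2.2}$$

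The observations with positive weight form the *window* at $x$, and we set $\hat g(x)=0$ if it is empty. The risk is $R(h,\lambda)=E[\hat g(X)-g(X)]^2$, where $X$ is an independent draw from the design.

For $S\subset[k]$, taking $\lambda_t=0$ on $S$ and $\lambda_t=1$ elsewhere gives the frequency estimator with $N_S=\prod_{t\in S}c_t$ cells. We denote its risk by $R_S(h)$ and compare

$$R_{\rm smooth}=\inf_{h,\lambda}R(h,\lambda)\qquad\text{and}\qquad R_{\rm drop}=\inf_{h,S}R_S(h).$$

We use the following assumptions.

**(A1)** The pairs $(X_i,Y_i)$ are i.i.d., $|g|\le B$, and $0<\underline\sigma^2\le E[u_i^2\mid X_i]\le\bar\sigma^2$.

**(A2)** (i) The density of $X^c$ is bounded above and away from zero on $[0,1]^p$. (ii) Either $w(v)=e^{-v^2/2}$, or $w$ is even, takes values in $[0,1]$, has compact support and is bounded away from zero near the origin.

**(A3)** The design is *balanced*: $X^c,X_1^d,\dots,X_k^d$ are independent, and each categorical component $X_t^d$ is uniform on its levels.

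Throughout, $C$ is a positive constant that may change from line to line. Unless stated otherwise, it depends only on $B,\underline\sigma,\bar\sigma,p,w$ and the density bounds. It never depends on $n$ or $k$, and in this section it does not depend on the $c_t$.

Under (A1) alone we have

$$R_{\rm smooth}\le R_{\rm drop}\le Cn\,R_{\rm smooth}. \tag{2.3}$$

To see the second inequality, compare $\lambda$ with $S=\{t:\lambda_t=0\}$. The two estimators have the same window and agree when it is empty. Otherwise their conditional mean squared errors lie between $\underline\sigma^2/n$ and $4B^2+\bar\sigma^2$. Our main result replaces $n$ by $\min(k,\log n)$.

**Theorem 2.1** *Under (A1) to (A3), for every $h$ and $\lambda$ there is a set $S\subset[k]$ such that*

$$R_S(h)\le C\min(k,\log n)\,R(h,\lambda).$$

Thus, in balanced designs, whenever smoothing attains a rate $n^{-a}$, dropping attains $n^{-a}\log n$. With a bounded number of categorical regressors the gain is bounded, even if some of them have more levels than there are observations.

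The proof regards smoothing as perturbing a random set $T$ of regressors. The squared bias that smoothing puts on an interaction is governed by the *square* of the probability that $T$ meets it. Dropping the regressors in $T$ costs the first power of that probability. We recover the square by dropping intersections of independent copies of $T$.

The factor in Theorem 2.1 cannot be improved.

**Theorem 2.2** *For every $k\ge1$ and $n\ge2$ there is a balanced model with $p=0$, $|g|\le1$ and standard normal errors in which*

$$R_{\rm drop}\ge C^{-1}\min(k,\log n)\,R_{\rm smooth}.$$

The subset in Theorem 2.1 depends on $g$, but one that does nearly as well can be chosen from the data.

**Corollary 2.1** *Assume (A1) to (A3) and $|Y|\le B$, and let $\mathcal H$ be a finite set of bandwidths. Compute the frequency estimators for all $h\in\mathcal H$ and $S\subset[k]$ on the first $\lfloor n/2\rfloor$ observations. Select the one with the smallest squared prediction error on the rest. Its risk is at most*

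$$C\min(k,\log n)\inf_{h\in\mathcal H,\ \lambda}R(h,\lambda)+C(k+\log|\mathcal H|)/n .$$

### General Kernels: Weights That Are Not of Product Form

One may ask whether a different unordered kernel would do much better. Call $L$ *monotone* if $L(\emptyset)=1$ and $L(T)\ge L(T')\ge0$ whenever $T\subset T'$. Let $R(h,L)$ be the risk of (2.2) with this kernel.

**Theorem 2.3** *Under (A1) to (A3), for every $h$ and every monotone $L$ there is a set $S$ with $R_S(h)\le C\min(k,\log n)^2R(h,L)$. For every $k$ and $n$, this order is attained by some monotone kernel in some balanced model with $p=0$, $|g|\le1$ and standard normal errors.*

## 3 Independent Regressors with Unequal or Ordered Categories

For ordered regressors, Racine and Li (2004) use the univariate kernel $l(a,b)=\lambda^{|a-b|}$ in place of $l(a,b)=\lambda^{\mathbf 1(a\ne b)}$. The two coincide for binary regressors, and they give the same frequency estimators at $\lambda\in\{0,1\}$.

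**Theorem 3.1** *Fix a strictly positive distribution $f$ on $\{0,\dots,c-1\}$ and one of the two kernels. Suppose that $f$ is not uniform, or that the kernel is the ordered one and $c\ge3$. Then there is a $\gamma>0$ with the following property. For all large $n$ there is a model with $p=0$, with $k=O(\log n)$ independent regressors of law $f$, with $|g|\le1$ and with standard normal errors, in which*

$$R_{\rm drop}\ge n^{\gamma}R_{\rm smooth}.$$

*This gain is achieved by a scalar $\lambda$ that does not depend on $n$.*

Theorems 2.1 and 3.1 together classify i.i.d. categorical designs with a fixed marginal. The worst-case gain is at most logarithmic when the levels are equally likely and the kernel is the unordered one, and it is polynomial in every other case.

The regression function in Theorem 3.1 is tailored to the kernel. In these designs the kernel puts almost all of its weight on observations with atypical level frequencies. We make $g$ slightly larger in magnitude there, which cancels the attenuation caused by smoothing. The next section gives a large gain that needs no such tailoring.

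## 4 An Application: Many Weak Proxies for a Latent Class

Suppose that the response depends on an unobserved class $Z$, and that the categorical regressors are noisy indicators of it, such as questionnaire items. Coding binary variables as $\pm1$, let

$$Y=\phi_0(X^c)+Z\phi_1(X^c)+e,\qquad X^d_t=Z\varepsilon_t,\quad t=1,\dots,k. \tag{4.1}$$

Here $X^c,Z,\varepsilon_1,\dots,\varepsilon_k,e$ are independent, $Z$ is a fair sign, and the $\varepsilon_t$ are signs with mean $\delta\in(0,1)$. The functions $\phi_0,\phi_1$ are bounded, and $e$ has mean zero and finite positive variance. Only $k$, $\delta$ and the smoothing parameters vary with $n$. As before, $g=E[Y\mid X]$.

Write $\phi(x^c,z)=\phi_0(x^c)+z\phi_1(x^c)$. Let $\tilde g$ be the infeasible frequency estimator that splits the sample on $Z$, and let $R^Z(h)=E[\tilde g(X^c,Z)-\phi(X^c,Z)]^2$.

**Theorem 4.1** *Assume (A2), (4.1) and $k\delta^4/(\log n)^2\to\infty$.*

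*(i) Let $n\prod_s\min(1,h_s)\to\infty$, and define a scalar $\lambda$ by $(1-\lambda)/(1+\lambda)=3\log n/(k\delta^2)$. Then $R(h,\lambda)/R^Z(h)\to1$.*

*(ii) If $\delta^2\log n\to0$, then $\liminf R_{\rm drop}\ge E\phi_1(X^c)^2$.*

Both parts apply when $\delta=1/\log n$ and $k=\lceil(\log n)^7\rceil$. Each regressor is then uniform, and the pairwise correlations $\delta^2$ tend to zero. If $p=0$ and $\phi_1\neq0$, smoothing has risk $O(1/n)$ while no choice of subsets is consistent. The upper bound in (2.3) is therefore attained in order.

It is well known that many proxies can reveal a latent class (see, for example, Adams and Hansen (2024)). What Theorem 4.1 adds is that the unmodified product kernel, with one scalar $\lambda$ and no classification step, matches the risk of observing the class to first order.

## 5 Concluding Remarks

With independent, equally likely, unordered categories, smoothing is variable selection up to a sharp factor of order $\min(k,\log n)$. With dependent categories it can succeed where every subset fails. Simulation studies confined to balanced designs can therefore miss the largest gains of the method.

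Our results concern orders of magnitude at non-random smoothing parameters, and the constants have not been optimized. Three questions remain open.

1. What is the largest exponent $\gamma$ in Theorem 3.1?
2. Which weakly dependent designs retain a polylogarithmic bound?
3. Does a version of Theorem 2.1 hold for local linear estimators, whose weights can be negative?

## Appendix A

We drop the index $i$ for a generic observation. We repeatedly use the fact that, given the regressors, any of our estimators has mean squared error at most $4B^2+\bar\sigma^2$ about any point of $[-B,B]$.

### Proof of Theorem 2.1

Put $R=R(h,\lambda)$ and $m=2+\min\{k,8\log(4n)\}$. It suffices to find $S$ with $R_S(h)\le CmR$. Steps 1 to 4 apply to any monotone $L$.

By (A3), the disagreement set $T$ is independent of $X^c$, and its law $P$ does not depend on $x$. Under $P$ the events $\{t\in T\}$ are independent, with probabilities $1-1/c_t$. Define

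$$\Psi(a)=\sup_xE\min(1,aW_x),\qquad a\ge0 .$$

This function is continuous and nondecreasing. It equals $a\Psi(1)$ for $a\le1$, and $\Psi(\infty)=\sup_x\Pr(W_x>0)$.

*Step 1: nearly empty windows.* Suppose that $n\Psi(\infty)P(L>0)\le1$, so that $q=\Pr(W_xL>0)\le1/n$ for each $x$. The window is empty with probability at least $1/4$. It contains exactly one observation with probability at least $nq/e$. Hence the risk at $x$ is at least $g(x)^2/4+\underline\sigma^2nq/e$.

The window for $S=[k]$ is contained in this one, so the risk of that estimator at $x$ is at most $g(x)^2+Cnq$. Thus $R_{[k]}(h)\le CR$.

*Step 2: truncating the kernel.* In the remaining case, continuity gives a $\tau>0$ with $nE\Psi(L/\tau)=1$. Define

$$\omega(T)=\min\{1,L(T)/\tau\},\qquad v_0=nE[\Psi(L/\tau)\,\omega].$$

Fix $x$, and put $\zeta=W_xL/\tau$, $\bar\zeta=\min(1,\zeta)$ and $\xi=W_x\omega$. Then $\xi\le\bar\zeta$, with equality when $L\le\tau$. Conditioning on $T$ and using Lemma B.2(i), we obtain

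$$nE\bar\zeta\le1,\qquad v_0/C\le nE\bar\zeta^2\le v_0,\qquad nE(\bar\zeta-\xi)\le v_0 .$$

Lemma B.1(ii) gives $v_0\le CR$. If $v_0>1/(8m)$, then $mR\ge1/C$ and any $S$ will do. Assume from now on that $v_0\le1/(8m)$, and define

$$N=1/E\omega,\qquad Q(T)=N\omega(T)P(T),\qquad v=NE\omega^2 .$$

Thus $Q$ is a probability distribution on subsets of $[k]$. Splitting $nE\Psi(L/\tau)=1$ according to whether $L\le\tau$ gives $1-v_0\le n\Psi(1)E\omega\le1$. Also $n\Psi(1)E\omega^2\le v_0$. Therefore

$$n\Psi(1)\le N\le2n\Psi(1)\le2n,\qquad v\le2v_0\le CR,\qquad mv\le1/4 . \tag{A.1}$$

By Lemma B.2(i), $nE\xi=nEW_x/N\in[1/C,1]$. Let $\theta(x)=E[\xi g(X)]/E\xi$. Lemma B.1(i) gives $E[\hat g(x)-\theta(x)]^2\le Cv_0$ for all $x$, and so

$$E[g(X)-\theta(X)]^2\le CR. \tag{A.2}$$

*Step 3: the bias.* Let $\mathcal W$ and $\pi$ be as in Lemma B.2(ii). Let $\|\cdot\|$ be the $L^2$ norm for the product of $\pi$ and the law of $X^d$. Up to a factor $C$, it is equivalent to the $L^2$ norm of the design.

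We use the analysis of variance decomposition $g=\sum_{A\subset[k]}g_A$ (Efron and Stein (1981); see O'Donnell (2014) for its use with noise operators). Here $g_A$ depends only on $x^c$ and $x_A^d$, and has mean zero in each $x_t^d$ with $t\in A$. Components with different $A$ are orthogonal, and $\mathcal W$ preserves each type. Put $a_A=\|g_A\|^2$, so that $\sum_Aa_A\le B^2$.

Averaging a mean-zero function of $x_t^d$ over the other $c_t-1$ levels multiplies it by $-1/(c_t-1)$. Hence

$$\theta=\sum_A\rho_A\mathcal Wg_A,\qquad \rho_A=E_Q\chi_A(T),\qquad \chi_A(T)=\prod_{t\in A\cap T}\frac{-1}{c_t-1}.$$

For $\rho\in[-1,1]$ and $s$ in the spectrum of $\mathcal W$, we have $\max(1-\rho,1-s)\le C(1-\rho s)$. This is clear when $\rho,s\ge0$, and otherwise $1-\rho s\ge1/C$ by Lemma B.2(ii). The spectral theorem and (A.2) now give

$$\|g-\mathcal Wg\|^2+\sum_A(1-\rho_A)^2a_A\le CR. \tag{A.3}$$

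*Step 4: the frequency estimator.* For $D\subset[k]$ define

$${\rm cost}(D)=\sum_{A:\,A\cap D\ne\emptyset}a_A .$$

This set function is increasing and subadditive. Apply (B.1) with $\kappa=N_SW_x\mathbf 1(T\cap S=\emptyset)/EW_x$. Then $E[\kappa g]=\sum_{A\subset S}\mathcal Wg_A(x)$. By Lemma B.2(i) and (A.1), $E\kappa^2/n\le CN_S/N$. Using (A.3), we obtain

$$R_S(h)\le C\{R+{\rm cost}([k]\setminus S)+N_S/N\}. \tag{A.4}$$

*Step 5: choosing $S$.* Define

$$H(A)=Q(T\cap A\ne\emptyset),\qquad b=\sum_AH(A)^2a_A .$$

Lemma B.4, (A.1) and (A.3) give $b\le CR$. Lemma B.5 provides a set $S$ with ${\rm cost}([k]\setminus S)\le Cmb$ and $N_S/N\le16\sqrt m\,v$. Substituting into (A.4) completes the proof. ∎

### Proof of Theorem 2.2

We use two elementary lower bounds. The frequency estimator depends on $x$ only through $(x^c,x_S^d)$, so in any design

$$R_S(h)\ge E\{g(X)-E[g(X)\mid X^c,X^d_S]\}^2. \tag{A.5}$$

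In a balanced design with $N_S\ge2n$, each cell is empty with probability at least $1/2$, so $R_S\ge Eg^2/2$.

Let $K=\min\{k-1,\lfloor\frac12\log_2n\rfloor\}$. Since $R_{\rm drop}\ge R_{\rm smooth}$, we may assume that $K$ exceeds a large absolute constant. Put $j=\lfloor(\log K)^2\rfloor$.

Take binary regressors $x_1,\dots,x_K\in\{\pm1\}$ and a regressor $x_0$ with $c_0$ levels, where $c_0$ is the power of two satisfying $n2^j\le c_02^K<n2^{j+1}$. Any other regressors are binary and irrelevant. Let $s(x_0)$ equal $1$ on half of the levels and $-1$ on the rest, and set

$$g(x)=s(x_0)\,K^{-1}\sum_{t=1}^Kx_t,\qquad Eg^2=1/K .$$

If $S$ omits $x_0$, then $R_S\ge1/K$. If it omits at least $j-1$ of $x_1,\dots,x_K$, then $R_S\ge(j-1)/K^2$. Otherwise $N_S\ge2n$ and $R_S\ge1/(2K)$. Hence $R_{\rm drop}\ge(j-1)/K^2$.

Now take $\lambda_0=0$, drop the irrelevant regressors, and let $\lambda_t/(1+\lambda_t)=\epsilon=24(\log K)/K$ for $1\le t\le K$. If $J$ counts the disagreements among these $K$ regressors, the normalized kernel is

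$$\kappa=c_02^K\epsilon^J(1-\epsilon)^{K-J}\,\mathbf 1(X_0=x_0),$$

and $E[\kappa g]=(1-2\epsilon)g(x)$.

Under the law with density $\kappa$, the count $J$ is binomial with mean $24\log K$. By Chernoff's inequality, $J\le12\log K$ has probability at most $K^{-3}$. When $J>12\log K$, the bound $\epsilon\le K^{-1/2}$ gives $\kappa/n\le2^{j+1}e^{-6(\log K)^2}\le K^{-3}$. By (B.1),

$$R_{\rm smooth}\le8\epsilon^2/K+CK^{-3}\le C(\log K)^2/K^3 .$$

The ratio of the two risks is at least $K/C$. ∎

### Proof of Corollary 2.1

We use Theorem 7.1 of Györfi, Kohler, Krzyżak and Walk (2002) in the following form. Suppose that $|Y|$ and $M$ estimators built from a training sample are bounded by $B$. Select one by least squares on $n'$ independent observations. Then its risk is at most twice the smallest of the $M$ risks plus $CB^2(1+\log M)/n'$.

Here $M=2^k|\mathcal H|$. The proof of Theorem 2.1 used three upper bounds on $R_S(h)$: the bound in Step 1, the constant bound in Step 2, and (A.4). Each remains valid, with a larger constant, when the frequency estimator uses $\lfloor n/2\rfloor$ observations. ∎

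### Proof of Theorem 2.3

Follow Steps 1 to 4 above and take $S=\{t:Q(t\in T)\le1/(8m)\}$. Lemma B.3(iii) and (A.3) give ${\rm cost}([k]\setminus S)\le Cm^2R$. By Lemma B.3(ii), $|S|\le m$, so $Q(T\cap S=\emptyset)\ge7/8$. Lemma B.3(i) then gives $N_S/N\le2v$, and (A.4) proves the upper bound.

For the lower bound, use the design in the proof of Theorem 2.2 with $j=1$, and let $g=s(x_0)x_1\cdots x_K$. Every $S$ either omits a relevant regressor or has $N_S\ge2n$, so $R_{\rm drop}\ge1/2$.

Let $L$ be the indicator that $x_0$ agrees and at most two of $x_1,\dots,x_K$ disagree. With $V=1+K+\binom K2$, we have $E[\kappa g]=(1-2K/V)g(x)$ and $E\kappa^2/n\le4/V$. By (B.1), the risk is at most $C/K^2$. ∎

### Proof of Theorem 3.1

In this proof, constants may depend on $f$ and the kernel. Define

$$z_a=\sum_bl(a,b)f_b,\qquad M(a,b)=l(a,b)f_b/z_a,\qquad D=\sum_{a,b}f_aM(a,b)^2/f_b\ge1 .$$

For $\lambda>0$, the matrix $M$ is a strictly positive reversible Markov matrix. Its unique stationary law is proportional to $f_az_a$. We fix $\lambda>0$ small enough that three properties hold.

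1. We have $fM\ne f$, because $z$ is not constant. For non-uniform $f$ this follows from $z_a=f_a+O(\lambda)$. For uniform $f$ and the ordered kernel, $cz_a$ is $1+\lambda+O(\lambda^2)$ at an end level and $1+2\lambda+O(\lambda^2)$ at an interior level.
2. We have $D<c$. Each diagonal term is $1-C_a\lambda+O(\lambda^2)$ with $C_a>0$, and the other terms are $O(\lambda^2)$.
3. There is a nonconstant $\psi$ with $|\psi|\le1$ and $M\psi=r\psi$ for some $r\in(0,1)$. Indeed, $M$ is close to the identity, its spectrum is real, and its eigenvalue $1$ is simple.

Choose a level $a^*$ with $(fM)_{a^*}-f_{a^*}=2\Delta>0$, and choose $\alpha\in(0,1)$ with $D^{1+\alpha}<c$. Put

$$K=\Big\lfloor\frac{\log n}{2\log(1/\min_af_a)}\Big\rfloor,\qquad K'=\lfloor\alpha K\rfloor,\qquad k=K+K',\qquad\beta^2=c^K/n\le1 .$$

Every cell then has probability at least $1/n$. Write $x=(y,y')$, with blocks of lengths $K$ and $K'$. Let $\varphi(y')=1$ if the proportion of entries of $y'$ equal to $a^*$ exceeds $f_{a^*}+\Delta$, and let $\varphi(y')=r$ otherwise. Set

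$$g(x)=\beta\,\varphi(y')\,K^{-1}\sum_{t=1}^K\psi(y_t).$$

The normalized kernel is $\kappa=\prod_tM(x_t,X_t)/f_{X_t}$. Let $y''$ be obtained from $y'$ by one step of $M$ in each coordinate. Then

$$|g(x)-E[\kappa g]|\le\beta\,\big|E[\varphi(y')-r\varphi(y'')\mid y']\big| .$$

When $y'$ is drawn from the design, the entries of $y''$ are i.i.d. with law $fM$. By Hoeffding's inequality, $\varphi(y')=r$ and $\varphi(y'')=1$ except with probability $2e^{-2\Delta^2K'}$. The average of $E\kappa^2$ over $x$ is $D^k$. Jensen's inequality and (B.1) therefore give

$$R(\lambda)\le C\beta^2\{e^{-2\Delta^2K'}+(D^{1+\alpha}/c)^K\}.$$

If $S$ omits some $y_t$, then (A.5) gives $R_S\ge\beta^2r^2{\rm Var}_f(\psi)/K^2$. Otherwise there are at least $c^K$ cells. By the Cauchy–Schwarz inequality, a cell with probability $q\ge1/n$ and count $n_0$ contributes at least

$$qE[n_0^{-1};n_0>0]\ge\Pr(n_0>0)^2/n\ge1/(3n)$$

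to the risk, so $R_S\ge\beta^2/3$. Thus $R_{\rm drop}\ge\beta^2/(CK^2)$. The ratio $R_{\rm drop}/R(\lambda)$ grows exponentially in $K$, and $K$ is of order $\log n$. ∎

### Proof of Theorem 4.1 (i)

Put $\rho=3\log n/(k\delta^2)$ and $N_h=n\prod_s\min(1,h_s)\le n$. Note that $k\rho^2\to0$.

Call an evaluation point $(x,z)$ *typical* if $z\sum_tx_t^d\ge k\delta/2$. By Hoeffding's inequality, the other points have probability at most $e^{-k\delta^2/8}=o(1/n)$. Since $g(X)$ is the best predictor of $\phi(X^c,Z)$ from $X$, comparison with a majority vote gives

$$E[g(X)-\phi(X^c,Z)]^2=o(1/n). \tag{A.6}$$

Fix a typical point. The categorical kernel is proportional to

$$\kappa_i=\prod_{t=1}^k\frac{1+\rho x_t^dX^d_{t,i}}{1+\rho\delta x_t^dz}.$$

Given $\mathcal Z=(X_j^c,Z_j,Y_j)_{j\le n}$, the $\kappa_i$ are independent. For $\rho\le1/2$, the conditional second moment of each is at most $(1+4\rho^2)^k=1+o(1)$ times its squared conditional mean. That mean is $1$ if $Z_i=z$. If $Z_i=-z$, it is

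$$\Big(\frac{1-\rho\delta}{1+\rho\delta}\Big)^{z\sum_tx_t^d}\le e^{-\rho\delta^2k}=n^{-3}.$$

Let $\nu=nEW_x$, which is of order $N_h$ uniformly in $x$ by Lemma B.2(i). Put $\xi_i=2W_{x,i}\mathbf 1(Z_i=z)/\nu$ and $\zeta_i=2W_{x,i}\kappa_i/\nu$. Then $E\sum_i\xi_i=1$ and $\xi_i\le2/\nu$.

Let $y_i$ be functions of $\mathcal Z$ whose second moments given $(X_j^c,Z_j)_{j\le n}$ are bounded by $C$. Use conditional independence for the terms with $Z_i=z$, and Minkowski's inequality for the others. This gives

$$E\Big[\sum_i(\zeta_i-\xi_i)y_i\Big]^2\le o(1)\,E\sum_i\xi_i^2+Cn^{-4}=o(1/\nu). \tag{A.7}$$

Chernoff's inequality gives $\Pr(\sum_i\xi_i<1/2)\le e^{-\nu/16}$. Together with (A.7) for $y_i=1$, this shows that $\sum_i\xi_i\ge1/2$ and $\sum_i\zeta_i\ge1/4$ outside an event of probability $o(1/\nu)$. That event does not involve the errors $e_i$, so it contributes $o(1/\nu)$ to $E(\hat g-\tilde g)^2$. Outside it,

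$$\hat g-\tilde g=\sum_i(\zeta_i-\xi_i)(Y_i-\tilde g)\Big/\sum_i\zeta_i .$$

Apply (A.7) with $y_i=Y_i-\tilde g$. All bounds are uniform over typical points, so

$$E[\hat g(X)-\tilde g(X^c,Z)]^2=o(1/N_h).$$

Lemmas B.1(ii) and B.2(i), applied to the weights $\xi_i$ with regressors $(X^c,Z)$, give $R^Z(h)\ge1/(CN_h)$. The result follows from (A.6) and the triangle inequality. ∎

### Proof of Theorem 4.1 (ii)

We have $g=\phi_0+\phi_1E[Z\mid X^d]$, and the majority vote shows that $E(E[Z\mid X^d])^2\to1$. With $\delta'={\rm artanh}\,\delta$, Bayes' rule gives $E[Z\mid X_S^d]=\tanh(\delta'\sum_{t\in S}X_t^d)$. The second moment of this variable is at most $\delta'^2(|S|+\delta^2|S|^2)$, which tends to zero uniformly over $|S|\le2\log_2n$. For these sets, (A.5) gives $R_S(h)\ge E\phi_1^2-o(1)$.

If $|S|>2\log_2n$, any given cell is occupied with probability at most $n\{(1+\delta)/2\}^{2\log_2n}\to0$. Hence $R_S(h)\ge(1-o(1))Eg^2\ge E\phi_1^2-o(1)$. Both bounds are uniform in $h$. ∎

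## Appendix B

The first lemma controls a ratio estimator without linearizing its original weights. The truncation device is familiar from importance sampling; see Chatterjee and Diaconis (2018).

**Lemma B.1** *Assume (A1). Let $\zeta,\xi\ge0$ be functions of $X$, let $\bar\zeta=\min(1,\zeta)$, and let $\hat\theta=\sum_i\zeta_iY_i/\sum_i\zeta_i$, with $0/0=0$.*

*(i) Suppose that $\mu=nE\xi\in(0,1]$. Put $\theta=E[\xi g]/E\xi$ and $\eta=nE\bar\zeta^2+nE|\bar\zeta-\xi|$. Then $E(\hat\theta-\theta)^2\le C\eta/\mu^2$.*

*(ii) If $nE\bar\zeta\le1$, then $E(\hat\theta-a)^2\ge nE\bar\zeta^2/C$ for every constant $a$.*

*In particular, for weights proportional to a function $\kappa\ge0$ with $E\kappa=1$,*

$$E(\hat\theta-E[\kappa g])^2\le CE[\kappa\min(1,\kappa/n)]\le CE\kappa^2/n. \tag{B.1}$$

**Proof:** (i) We may assume $\eta\le\mu^2/4$. Then $\sum_i\bar\zeta_i$ has mean at least $3\mu/4$ and variance at most $\eta$. It is therefore below $\mu/2$ with probability at most $16\eta/\mu^2$. Also $\Pr(\max_i\zeta_i>1)\le\eta$. These two events depend only on the regressors, so they contribute at most $C\eta/\mu^2$.

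Outside them, $|\hat\theta-\theta|\le(2/\mu)|\sum_i\bar\zeta_i(Y_i-\theta)|$. The sum has mean $nE[(\bar\zeta-\xi)(g-\theta)]$, of absolute value at most $2B\eta$, and variance at most $C\eta$. This proves (i). Taking $\zeta=\xi=\kappa/n$ gives (B.1).

(ii) Put $\Sigma=\sum_{j\ge2}\zeta_j$. The errors alone contribute at least $\underline\sigma^2nE[\zeta_1^2/(\zeta_1+\Sigma)^2]$. With probability at least $(1-1/n)^{n-1}\ge1/e$, no $\zeta_j$ with $j\ge2$ exceeds $1$. Also $\Pr(\sum_{j\ge2}\bar\zeta_j>6)\le1/6$. Hence $\Pr(\Sigma\le6)\ge1/5$. Finally, $\Sigma$ is independent of $\zeta_1$, and $\zeta_1/(\zeta_1+6)\ge\bar\zeta_1/7$. ∎

**Lemma B.2** *Assume (A2), and let $V(r)=\prod_s\min(1,rh_s)$.*

*(i) For all $x$ and $a\ge1$, we have $E\min(1,aW_x)^2\ge\Psi(a)/C$. Moreover, $V(1)/C\le EW_x^2\le EW_x\le\Psi(1)\le CV(1)$.*

*(ii) Let $\pi$ be the probability measure whose density with respect to the law of $X^c$ is proportional to $EW_x$. The operator $\mathcal W\varphi(x)=E[W_x\varphi(X^c)]/EW_x$ is self-adjoint on $L^2(\pi)$, with spectrum in $[-1+1/C,1]$.*

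**Proof:** The case $p=0$ is trivial. For $p\ge1$, the box $\{y:|y_s-x_s|\le rh_s\text{ for all }s\}$ of radius $r$ has probability between $V(r)/C$ and $CV(r)$. Also $V(r'r)\le r'^pV(r)$ for $r'\ge1$.

(i) For compactly supported $w$, all the quantities are of order $V(1)$. For the Gaussian kernel, put $r^2=1+\log a$. On the box of radius $r/\sqrt p$ we have $aW_x\ge e^{-1/2}$, so $E\min(1,aW_x)^2\ge V(r)/C$. For $u\in(0,1)$, the event $\{aW_x>u\}$ lies in the box of radius $r\{2+2\log(1/u)\}^{1/2}$. Integrating over $u$ gives $\Psi(a)\le CV(r)$.

(ii) The operator is Markov and reversible with respect to $\pi$, so it is a self-adjoint contraction. Let $w$ be bounded away from zero on $[-r_0,r_0]$. Partition the cube into boxes $I$ with sides $1/\lceil1/(r_0h_s)\rceil$. Each has probability at least $V(1)/C$.

Let $X',X''$ be independent copies of $X^c$, and let $W$ be their kernel weight. Then

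$$E[W\{\varphi(X')+\varphi(X'')\}^2]\ge C^{-1}\sum_I\Pr(I)\,E[\varphi^2;I]\ge C^{-1}V(1)E\varphi^2 .$$

The left side equals $2E[W]\,\langle\varphi,\varphi+\mathcal W\varphi\rangle_\pi$. The claim now follows from (i). ∎

The remaining lemmas use the notation in the proof of Theorem 2.1, including (A.1). Put $\epsilon_t=Q(t\in T)$ and $U_0=\{t:\epsilon_t\le1/8\}$. For $F\subset[k]$, call $T$ *$F$-critical* if $L(T\setminus\{t\})>\tau$ for some $t\in T\cap F$.

**Lemma B.3** *For every monotone kernel:*

*(i) $Q(\mathcal E)^2\le Nv\,P(\mathcal E)$ for every event $\mathcal E$;*

*(ii) $|U_0|\le m$;*

*(iii) $|\rho_A|\le1-\epsilon_t$ whenever $t\in A$.*

*For the product kernel, with $o_t=(c_t-1)\lambda_t$:*

*(iv) $Q(T\cup\{t\})\ge o_tQ(T)$ for $t\notin T$, with equality if $L(T)\le\tau$;*

*(v) $Q(T\text{ is }F\text{-critical})\le v\{\sum_{t\in F}(c_t-1)\}^{1/2}$.*

**Proof:** Part (i) is the Cauchy–Schwarz inequality.

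For (ii), let $u=|U_0|$. The event $|T\cap U_0|\le u/4$ has $Q$-probability at least $1/2$, by Markov's inequality. It has $P$-probability at most $e^{-u/8}$, by Hoeffding's inequality. Since $Q\le2nP$, we get $u\le8\log(4n)$.

For $t\notin T$ we have $P(T\cup\{t\})=(c_t-1)P(T)$. Hence, for $t\in A$,

$$\rho_A=\sum_{T\not\ni t}\chi_A(T)\,NP(T)\{\omega(T)-\omega(T\cup\{t\})\}.$$

Each term is at most $Q(T)$ in absolute value, which gives (iii).

Part (iv) follows from $\min(1,\lambda_ta)\ge\lambda_t\min(1,a)$, with equality for $a\le1$.

Finally, $P(L>\tau)\le E\omega^2=v/N$. The $F$-critical sets therefore have $P$-probability at most $\sum_{t\in F}(c_t-1)v/N$, and (v) follows from (i). ∎

**Lemma B.4** *For the product kernel, $H(A)\le8(1-\rho_A)+\sqrt v$ for every $A$.*

**Proof:** If $A\not\subset U_0$, Lemma B.3(iii) gives $8(1-\rho_A)\ge1$. So let $A\subset U_0$, and put $\mathcal O=\{T:\chi_A(T)\ne1\}$. On $\mathcal O$ we have $\chi_A\le1/2$, and hence $Q(\mathcal O)\le2(1-\rho_A)$.

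Let $A_2$ be the set of binary regressors in $A$. If $T\notin\mathcal O$, then $T\cap A$ is a subset of $A_2$ of even size. Adding or deleting one element of $A_2$ then moves $T$ into $\mathcal O$.

If $\sum_{t\in A_2}\lambda_t\le1$, take $F=A_2$. Otherwise take $F\subset A_2$ with $1<\sum_{t\in F}\lambda_t\le2$. The sets $T\notin\mathcal O$ that meet $A$ are of three kinds.

- Those that are $F$-critical have total mass at most $v\sqrt m\le\sqrt v$.
- Those that meet $F$ and are not $F$-critical have the form $T'\cup\{t\}$, with $T'\in\mathcal O$, $t\in F$ and $Q(T)=\lambda_tQ(T')$. Their total mass is at most $2Q(\mathcal O)$.
- Those that miss $F$ occur only when $\sum_{t\in F}\lambda_t>1$. As $T$ ranges over them and $t$ over $F$, the sets $T\cup\{t\}$ are distinct members of $\mathcal O$. By Lemma B.3(iv), their total mass is at most $Q(\mathcal O)$.

Adding the mass of $\mathcal O$ itself gives $H(A)\le4Q(\mathcal O)+\sqrt v$. ∎

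**Lemma B.5** *For the product kernel, there is a set $S$ with ${\rm cost}([k]\setminus S)\le Cmb$ and $N_S\le16\sqrt m\,Nv$.*

**Proof:** Let $\Gamma=2^{13}m$ and $U=\{t:\epsilon_t^2\le1/\Gamma\}\subset U_0$, so that $|U|\le m$. Since $H(A)\ge\epsilon_t$ for $t\in A$, we have ${\rm cost}([k]\setminus U)\le\Gamma b$.

Split $U$ into $U_1=\{t\in U:c_t\le\sqrt m\}$ and $U_2=U\setminus U_1$. Let $d_i$ be the least nonnegative integer with $Q(|T\cap U_i|>d_i)\le1/8$. Then $Q(|T\cap U_i|\ge d_i)>1/8$.

*Step 1: there are sets $D_i\subset U_i$ with $|D_i|\ge64d_i^2$ and ${\rm cost}(D_i)\le Cmb$.*

We may assume $d_i\ge1$. Draw $T$ from $Q$ conditioned on $|T\cap U_i|\ge d_i$, and let $T^*$ consist of the first $d_i$ elements of $T\cap U_i$. Then $T^*$ meets $A$ with probability at most $8H(A)$. The numbers $e_t=\Pr(t\in T^*)$ satisfy $\sum_te_t=d_i$ and $e_t^2\le64/\Gamma$.

Let $I$ be the intersection of two independent copies of $T^*$. Then $E\,{\rm cost}(I)\le64b$. For any $D$ with $|D|<64d_i^2$,

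$$E|I\setminus D|=\sum_{t\notin D}e_t^2\ge\frac{d_i^2}m-\frac{64^2d_i^2}\Gamma=\frac{d_i^2}{2m}.$$

Hence some realization of $I$ has $I\setminus D\ne\emptyset$ and ${\rm cost}(I)\le128\,mb\,|I\setminus D|/d_i^2$. Start from $D=\emptyset$ and add such sets until $|D|\ge64d_i^2$. The final set has at most $65d_i^2$ elements, so subadditivity bounds its cost by $Cmb$.

*Step 2: a typical disagreement set is cheap.*

Let $U'=\{t\in U:\epsilon_t>1/(8m)\}$. The set $T$ meets $U\setminus U'$ with $Q$-probability at most $1/8$. Also

$$E_Q\,{\rm cost}(T\cap U')\le\sum_{A:\,A\cap U'\ne\emptyset}H(A)a_A\le8mb .$$

Define

$$\mathcal F(d)=\{J\subset U:\ |J\cap U_1|\le d,\ |J\cap U_2|\le d_2,\ {\rm cost}(J)\le64mb\},$$

and put $q(d)=Q(T\cap U\in\mathcal F(d))$. Markov's inequality and a union bound over four events give $q(d_1)\ge1/2$.

*Step 3: if $d_1\le(\log m)/20$, then $q(0)\ge m^{-1/4}/4$.*

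We may assume $d_1\ge1$. Put $\nu=\sum_{t\in U_1}o_t$ and $Q_j=Q(|T\cap U_1|=j)$. Lemma B.3(iv) gives $\epsilon_t\ge o_t(1-\epsilon_t)$, so $o_t\le1$ on $U$. Summing the same inequality of Lemma B.3(iv) over sets with $|T\cap U_1|=j$ and over $t\in U_1\setminus T$ gives

$$(j+1)Q_{j+1}\ge(\nu-j)Q_j .$$

If $\nu\ge3d_1+2$, then $Q_{j+1}\ge2Q_j$ for all $j\le d_1$. Summing over $j$ would give $1\ge7/4$. Therefore $\nu\le5d_1$, and $\prod_{t\in U_1}(1+o_t)\le e^\nu\le m^{1/4}$.

Take any $T$ with $T\cap U\in\mathcal F(d_1)$. Delete its elements in $U_1$ one at a time, in increasing order. Stop at the first set $T'$, possibly $T$ itself, that is $U_1$-critical or misses $U_1$. In the latter case $T'\cap U\in\mathcal F(0)$. Every deletion is an equality case of Lemma B.3(iv), so

$$Q(T)=Q(T')\prod_{t\in T\setminus T'}o_t .$$

Summing over $T$ and using Lemma B.3(v), we obtain

$$1/2\le m^{1/4}\{q(0)+m^{3/4}v\}.$$

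The claim follows because $mv\le1/4$.

*Step 4: counting cells.*

Put $d=0$ if $d_1\le(\log m)/20$, and $d=d_1$ otherwise. In both cases $q(d)\ge m^{-1/4}/4$ and $d\log m\le20d^2$.

The family $\mathcal F(d)$ has at most $(m+1)^{d+d_2}\le m^{2d+2d_2}$ members, and $P(T\cap U=J)\le1/N_{U\setminus J}$. By Lemma B.3(i), some $J\in\mathcal F(d)$ satisfies

$$N_{U\setminus J}\le16\sqrt m\,Nv\;m^{2d+2d_2}.$$

Take $S=U\setminus(J\cup D_1\cup D_2)$. The set $D_1\setminus J$ has at least $63d^2\ge2d\log_2m$ elements, so removing it divides the number of cells by at least $m^{2d}$. The set $D_2\setminus J$ has at least $4d_2$ elements, each with more than $\sqrt m$ levels, so removing it divides that number by at least $m^{2d_2}$. Thus $N_S\le16\sqrt m\,Nv$.

The complement of $S$ is the union of $[k]\setminus U$, $J$, $D_1$ and $D_2$. Each has cost at most $Cmb$, and subadditivity completes the proof. ∎
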